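# A Lovász number gives the worst-case cost of missing responses in multivariate regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated errors can make the coefficients of a sparse multivariate regression much easier to estimate, and missing responses destroy part of this gain. We determine exactly how much can be lost when errors are Gaussian and responses are missing completely at random. Responses are grouped into loci linked by a connected conditional independence graph, and every two loci have a positive chance of being fully observed together. Over all precision matrices and all numbers of responses per locus, the worst-case fraction of Fisher information lost is a weighted Lovász number $\vartheta$, defined on the possible clusters of incomplete loci. For a fixed number of responses and incoherent high-dimensional designs, we find the minimax squared Frobenius error with its constant and attain it without knowing the precision matrix. Missingness inflates this error by exactly $1/(1-\vartheta)$ in the worst case. Over graphs of degree at most $d\ge2$, with independent missingness at rates at most $\rho\le1/(8d)$, the worst factor is exactly $(1-\rho)^{-(d+1)}$, even with one response per locus. For independently missing loci of unrestricted size on a triangular lattice, it is bounded when $\rho<1/2$ and grows exponentially in the side length when $\rho>1/2$.

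## 1 Introduction

DNA methylation levels at neighbouring CpG sites are often strongly correlated. This is a reason to regress them jointly on nearby genetic variants: the error at one site can be predicted from the errors at other sites and then removed. The prediction requires those other sites to be observed. Bisulfite sequencing leaves gaps, and a gap may cover a whole stretch of sites. We ask how much of the benefit of a joint analysis is guaranteed to survive.

### 1.1 Motivation for our results

Alam et al. (2025) introduced `missoNet`, a three-stage estimator for this setting. It combines the penalized likelihood of Rothman et al. (2010), the unbiased surrogates of Loh and Wainwright (2012), and the projection of Datta and Zou (2017). In their error bounds, the observation probabilities enter through $\mu_{\min}$, the smallest probability of observing a response, and $m_{\min}$, the smallest probability of observing a pair. Sparsity of the conditional graph enters through its maximum degree.

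Their Theorem 1 bounds the squared Frobenius error of the final coefficient estimate. That bound is never smaller in order than $\sigma^2s\log p/n$, where $\sigma^2$ is the largest error variance and $s$ is the number of nonzero coefficients. It therefore shows no gain from correlation. The strongest natural improvement would be the complete-data minimax error multiplied by a factor depending only on the graph and the missingness mechanism. We find the smallest such factor.

Several lines of work are close to this question. Wang et al. (2019) and Risebrow and Berrett (2026) proved minimax bounds for regression with missing covariates, under bounds on covariance eigenvalues. Such bounds limit the gain from correlation to a constant. Kotekal and Gao (2023) found the gain for a sparse mean with equicorrelated errors and complete data. Misra et al. (2017) and Kelner et al. (2019) removed condition numbers from graph recovery, also with complete data. Hamilton et al. (2017) allowed erasures in discrete Markov random fields with bounded interactions. For a single model, the fraction of missing information is classical (Dempster et al., 1977; Louis, 1982). We know of no published formula for its supremum over a general graphical model.

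### 1.2 Summary of the results

Proposition 1 expresses the minimax error through the expected observed-data information. Theorem 1, our main result, shows that the worst-case information loss is the value $\vartheta$ of a semidefinite program. Its lower bound realizes every feasible point of that program, in the limit, by precision matrices with at most three off-diagonal entries per row. Theorem 2 gives the exact answer in terms of the degree at low missing rates. Proposition 2 locates a sharp threshold on lattices.

The number $\vartheta$ is the weighted form (Grötschel et al., 1986) of the parameter of Lovász (1979). It also bounds weighted sums of projections in quantum theory (Cabello et al., 2014). Our construction borrows an idea from replicated secret sharing (Ito et al., 1987; Maurer, 2006): a quadratic function of shares can be computed locally when the shares to be multiplied are held together. The proof of Theorem 2 adapts a fractional colouring argument of Molloy and Reed (2002, Chapter 21).

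Section 2 sets up the problem, Section 3 gives the estimator, and Section 4 states the results. Section 5 contains examples and Section 6 discusses limitations. Proofs are in the Appendix.

### Notation

We write $[q]=\{1,\dots,q\}$, and $\|v\|_0$ for the number of nonzero entries of $v$. The Frobenius and elementwise maximum norms are $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. An unmarked norm is Euclidean for vectors and $L^2$ for scalar random variables. We write $A\succeq A'$ when $A-A'$ is positive semidefinite. For positive definite $A$, set $\|v\|_A^2=v^\top Av$ and
$$\kappa_r(A)=\min\{v^\top Av:\ \|v\|=1,\ \|v\|_0\le r\}.$$

## 2 Methods

Consider
$$y_i=B^\top x_i+\varepsilon_i,\qquad \varepsilon_i\sim N_q(0,\Sigma),\qquad \Theta=\Sigma^{-1},\qquad i\in[n],$$
with fixed $x_i\in\mathbb R^p$ and independent errors. The masks $W_i\in\{0,1\}^q$ are i.i.d. and independent of the errors. Entries within a mask may be dependent. We observe $y_{ij}$ for $j\in O_i=\{j:W_{ij}=1\}$.

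Let $\Theta^O$ be $(\Sigma_{OO})^{-1}$ padded with zeros to size $q\times q$. The Schur complement formula gives
$$v^\top\Theta^Ov=\min\{w^\top\Theta w:\ w_O=v_O\}.\tag{1}$$
Put $J=\mathbb E\,\Theta^{O_1}$ and $S_{xx}=n^{-1}\sum_ix_ix_i^\top$. The Fisher information for $B$ is $nJ\otimes S_{xx}$, compared with $n\Theta\otimes S_{xx}$ for complete data.

Partition the responses into nonempty groups, called *loci*, which form the vertex set $V$ of a graph $G$. A matrix *respects* $G$ if its entries between distinct nonadjacent loci vanish. With one response per locus, a precision matrix respecting $G$ defines the usual Gaussian graphical model. Larger loci can describe stretches of sites that drop out together.

A locus is *incomplete* in a row if at least one of its responses is missing. Let $M\subseteq V$ be the set of incomplete loci. A *model of type* $(G,\nu)$ is a choice of $q$, a partition, a precision matrix respecting $G$, and a mask distribution under which $M$ has law $\nu$. We assume the following throughout. It implies $m_{\min}>0$ and $J\succ0$.

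**Assumption 1.** For all $a,b\in V$, $\nu(a\notin M,\ b\notin M)>0$.

Two subsets of $V$ *touch* if they intersect or are joined by an edge. For each nonempty connected $C\subseteq V$, let
$$\pi_C=\nu\bigl(C\text{ is a connected component of the subgraph induced by }M\bigr).$$
Define
$$\vartheta=\vartheta(G,\nu)=\max\sum_C\pi_C\langle u,z_C\rangle^2.\tag{2}$$
The maximum is over unit vectors $u$ and $z_C$ in a Euclidean space, subject to $z_C\perp z_{C'}$ whenever $C$ and $C'$ do not touch. This is the weighted Lovász number of the graph that joins non-touching connected sets. Distinct components of $M$ do not touch, so Bessel's inequality gives $\vartheta\le1$.

## 3 Estimation

Let $\mathcal B(k,r)$ contain the $p\times q$ matrices with at most $k$ nonzero rows, each having at most $r$ nonzero entries. Write $b_l\in\mathbb R^q$ for row $l$ of $B$, and put $\tau=\sqrt{\log p/n}$. The estimator below uses neither $k$, $r$ nor $G$.

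### 3.1 Stage I

For each response $j$, take column $j$ of $\widehat B^{(1)}$ to minimize
$$\frac1{2n}\sum_{i:\,j\in O_i}(y_{ij}-x_i^\top\beta)^2+\lambda\|\beta\|_1 .$$
Here $\lambda=c_0\tau$ for any constant $c_0\ge4\max_j\Sigma_{jj}^{1/2}$.

### 3.2 Stage II

Let $\widehat\Sigma_{jj'}$ be the average product of Stage I residuals over the rows in which both $j$ and $j'$ are observed. If the resulting matrix is undefined or not positive definite, replace it by the identity. Form $\widehat\Theta^O$ from $\widehat\Sigma$, and let $\widehat J=n^{-1}\sum_i\widehat\Theta^{O_i}$.

### 3.3 Stage III

Apply a one-step correction in the manner of Zhang and Zhang (2014), weighting each observation according to its own missingness pattern:
$$\widetilde b_l=\widehat b^{(1)}_l+\widehat J^{-1}\frac1n\sum_ix_{il}\,\widehat\Theta^{O_i}\bigl(y_i-\widehat B^{(1)\top}x_i\bigr).$$
Only observed responses enter this expression. For a fixed $\eta>0$, the final estimate $\widehat B$ has rows
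$$\widehat b_l=\widetilde b_l\,\mathbb I\{\|\widetilde b_l\|_{\widehat J}^2>2(1+\eta)\tau^2\}.$$
If $\widehat J$ is singular, set $\widehat B=0$.

## 4 Theoretical properties

We first identify the minimax error in a given model. We then maximize its inflation over all models of a given type, and evaluate the maximum for several classes of graphs.

### 4.1 Minimax error for $B$

**Assumption 2 (Incoherent design).** The quantities $q,r,\Theta$ and the mask distribution are fixed as $n,p\to\infty$. The $x_{il}$ are uniformly bounded, $S_{xx}$ has unit diagonal, and $k\ge1$ satisfies
$$\log k=o(\log p),\qquad k\bigl(\|S_{xx}-I\|_{\max}+\tau\bigr)\to0.$$

This permits $p\gg n$. The next result carries the constant of Donoho et al. (1992) for sparse means over to our setting.

**Proposition 1.** *Under Assumption 2, let*
$$R_n=\frac{2k\log p}{n\,\kappa_r(J)}.$$
*For $0<\eta<\delta<1$,*
$$\sup_{B\in\mathcal B(k,r)}\Pr\{\|\widehat B-B\|_F^2>(1+\delta)R_n\}\to0,$$
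$$\inf_{\check B}\sup_{B\in\mathcal B(k,r)}\Pr\{\|\check B-B\|_F^2\ge(1-\delta)R_n\}\to1.$$
*The infimum includes estimators that know $\Theta$ and the mask distribution.*

For complete data, $J=\Theta$. Missingness therefore multiplies the minimax error by
$$\mathrm{cost}=\kappa_r(\Theta)/\kappa_r(J).$$

### 4.2 The worst-case cost

Call $f=g^\top\varepsilon+\varepsilon^\top H\varepsilon-\mathrm{Tr}(H\Sigma)$ a *local score* if $g\in\mathbb R^q$ and $H$ respects $G$. For $S\subseteq V$, let
$$D_Sf=f-\mathbb E[f\mid\varepsilon_{V\setminus S}],$$
where $\varepsilon_{V\setminus S}$ collects the errors in loci outside $S$. The following is a standard consequence of the Markov property.

**Lemma 1.** *Suppose $\Theta$ respects $G$, $f$ is a local score, and $S$ is the union of pairwise non-touching sets $S_1,\dots,S_h$. Then the $D_{S_i}f$ are orthogonal and sum to $D_Sf$.*

**Theorem 1.** *Let $\vartheta=\vartheta(G,\nu)$, and let the parameter $\Theta$ range over the positive definite matrices respecting $G$.*

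*(a) In every model of type $(G,\nu)$ and for every design, the Fisher information matrices for $(B,\Theta)$ satisfy*
$$\mathcal I_{\rm observed}\succeq(1-\vartheta)\,\mathcal I_{\rm complete}.$$
*In particular, $J\succeq(1-\vartheta)\Theta$.*

*(b) If $G$ is connected, then*
$$\sup\frac{\kappa_r(\Theta)}{\kappa_r(J)}=\frac1{1-\vartheta},$$
*with $1/0=\infty$. The supremum is over all models of type $(G,\nu)$ and all $r\le q$. It is unchanged if loci must drop out whole and $\Theta$ has at most three nonzero off-diagonal entries per row.*

*(c) If $G$ is connected, the constant in (a) cannot be increased even for the parameter $\Theta$ alone, with $B$ known.*

Thus $\widehat B$ has squared error at most
$$\frac{1+\delta}{1-\vartheta}\cdot\frac{2k\log p}{n\,\kappa_r(\Theta)}$$
with probability tending to one under Assumption 2. For connected $G$, no estimator can replace $1/(1-\vartheta)$ by a smaller function of $(G,\nu)$.

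### 4.3 Evaluating the cost

A family $\mathcal F$ of pairwise touching connected sets is called a bramble (Seymour and Thomas, 1993). In (2), take $z_C=u$ when $C$ contains a member of $\mathcal F$, and take the other $z_C$ orthonormal and perpendicular to $u$. This gives
$$\vartheta\ge\nu(M\text{ contains a member of }\mathcal F).\tag{3}$$

**Corollary 1.** *Let $G$ be connected.*

*(a) If $G$ is chordal, then $1-\vartheta=\min_K\nu(M\cap K=\emptyset)$, where $K$ ranges over the cliques of $G$.*

*(b) The worst-case cost is finite for every $\nu$ satisfying Assumption 1 if and only if $G$ is a tree.*

Pairwise observation probabilities such as $m_{\min}$ therefore control the worst-case cost only on trees. For independent missingness at low rates, the degree controls it. The key is the following inequality.

**Lemma 2.** *Let $G$ be $d$-regular with $d\ge2$. Suppose each vertex belongs to $M$ independently with probability $\rho\le1/(8d)$. Let $\alpha_C\ge0$ be numbers whose sum over any family of pairwise non-touching connected sets is at most one. Then*
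$$\sum_C\pi_C\alpha_C\le1-(1-\rho)^{d+1}.$$

**Theorem 2.** *Suppose $G$ has maximum degree at most $d$, where $d\ge2$, and loci are incomplete independently with probabilities at most $\rho\le1/(8d)$. For every $\Theta$ respecting $G$,*
$$J\succeq(1-\rho)^{d+1}\Theta.$$
*For any two Gaussian laws $P,Q$ whose precision matrices respect $G$, the marginals on the observed responses satisfy*
$$\mathbb E\,\mathrm{KL}(P_O\|Q_O)\ge(1-\rho)^{d+1}\mathrm{KL}(P\|Q).$$
*The supremum of the cost over all these graphs and models is exactly $(1-\rho)^{-(d+1)}$. This remains true with one response per locus.*

With one response per locus, the sharp factor in this range is $\mu_{\min}^{-(d_q+1)}$ in the notation of Alam et al. (2025). It involves neither the number of responses nor the condition number.

Some restriction on $\rho$ is needed. Let $G_{L,h}$ have $h$ loci in each cell of $[L]^2$. Two loci are adjacent if their cells coincide or differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$. For $h=1$ this is a piece of the triangular lattice.

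**Proposition 2.** *Fix $h\ge1$ and $\rho\in(0,1)$, and let the loci of $G_{L,h}$ be incomplete independently with probability $\rho$. If $\rho<1-2^{-1/h}$, the worst-case cost is bounded in $L$. If $\rho>1-2^{-1/h}$, it is at least $e^{cL}$ for some $c>0$ and all large $L$.*

These graphs have degree at most $d=7h-1$, and $1-2^{-1/h}<5/d$. For loci of unrestricted size, the range of $\rho$ in Theorem 2 is therefore optimal up to a constant factor.

## 5 Examples

**Autoregressive errors.** Most simulations of Alam et al. (2025) use $\Sigma_{jj'}=\rho_\varepsilon^{|j-j'|}$ and independent missingness at rate $\rho$. The graph is a path, so Corollary 1 bounds the cost by $(1-\rho)^{-2}$. This is below $2.05$ at their largest rate, $\rho=0.3$, whatever the correlation. For $r=1$ we have $\kappa_1(\Theta)=(1-\rho_\varepsilon^2)^{-1}$, and hence
$$R_n\le\frac{2(1-\rho_\varepsilon^2)}{(1-\rho)^2}\,\frac{k\log p}{n}.$$
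Under Assumption 2, this improves on their bound by a factor that diverges as $\rho_\varepsilon\to1$.

**A complete block.** Their squared error bound contains the factor $\mu_{\min}^{-2}$. That exponent cannot be kept once the benchmark is the complete-data minimax error. Take $q=d+1$, $\Theta=\mathbf 1\mathbf 1^\top+\epsilon I$, and independent missingness at any rate $\rho$. If response $j$ is missing, then $w=e_1-e_j$ is feasible in (1) for $v=e_1$, and $w^\top\Theta w\le2\epsilon$. Hence
$$\frac{\kappa_1(\Theta)}{\kappa_1(J)}\ge\frac{1+\epsilon}{(1+\epsilon)(1-\rho)^{d+1}+2\epsilon}\longrightarrow(1-\rho)^{-(d+1)}\qquad(\epsilon\to0).\tag{4}$$

**A five-cycle.** Let $G$ be a five-cycle, and let $M$ be uniform over its five nonadjacent pairs. Each edge is fully observed with probability $1/5$, so the clique formula would predict a cost of $5$. However, each singleton has $\pi_C=2/5$, and the Lovász number of the five-cycle, which is self-complementary, is $\sqrt5$ (Lovász, 1979). Thus $\vartheta=2/\sqrt5$, and the worst-case cost is
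$$5+2\sqrt5\approx9.47.$$

## 6 Discussion and conclusion

The number $\vartheta$ determines how close an estimator with missing responses can be guaranteed to come to the complete-data optimum. It depends on the clusters of incomplete loci and on which clusters touch. In general, the first two moments of the mask, on which the surrogate estimators rely, do not even determine whether the worst-case cost is finite.

The results have three limitations. First, the extremal matrices are ill-conditioned, and we do not claim that they satisfy the irrepresentability condition of Alam et al. (2025). Ill-conditioning is unavoidable when the cost is large, because (1) bounds the cost by the condition number divided by $\mu_{\min}$. Second, the general construction may use exponentially many responses per locus. For a prescribed graph with one response per locus, we prove in general only that $1/(1-\vartheta)$ is an upper bound. Third, Proposition 1 fixes $q$ and excludes strong linkage disequilibrium. The information inequalities need neither restriction.

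We have not determined the largest missing rate at which the complete block remains the worst graph of degree $d$.

## Appendix A Technical proofs

### A.1 Proof of Proposition 1

*Upper bound.* All stochastic orders are uniform over $\mathcal B(k,r)$. For each of the finitely many patterns $O$, let $p_O$ be its probability and $\widehat p_O$ its empirical frequency. Put
$$S^O=\frac1n\sum_{i:O_i=O}x_ix_i^\top,\qquad \zeta_l^O=\frac1n\sum_{i:O_i=O}x_{il}\varepsilon_i .$$
Hoeffding's inequality gives $\|S^O-p_OS_{xx}\|_{\max}=O_P(\tau)$. Together with Assumption 2 and the Gaussian tail bound, this yields
$$\|S^O-p_OI\|_{\max}+|\widehat p_O-p_O|=o_P(1/k),\qquad \max_l\|\zeta_l^O\|=O_P(\tau).\tag{5}$$
In particular, $J_l=\sum_OS^O_{ll}\Theta^O$ converges to $J$ in probability, uniformly in $l$.

With probability at least $1-2q/p$, all the sums $n^{-1}\sum_iW_{ij}x_{il}\varepsilon_{ij}$ are at most $\lambda/2$ in absolute value. Let $\Delta$ be the Stage I error in column $j$, and let $T$ be the true support of that column. On this event the basic inequality for the Lasso is
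$$\Delta^\top\Bigl(\sum_{O\ni j}S^O\Bigr)\Delta\le3\lambda\|\Delta_T\|_1-\lambda\|\Delta_{T^c}\|_1.$$
It implies $\|\Delta\|_1\le4\sqrt k\|\Delta\|$. By (5), the left side is then at least $(\mu_{\min}-o_P(1))\|\Delta\|^2$. Hence $\|\Delta\|_1=O_P(k\tau)=o_P(1)$.

The residuals therefore differ from the errors by $o_P(1)$ uniformly. Assumption 1 and the law of large numbers give $\widehat\Sigma\to\Sigma$, and so $\widehat\Theta^O\to\Theta^O$ and $\widehat J\to J$, in probability.

Since $\widehat J=\sum_O\widehat p_O\widehat\Theta^O$,
$$\widetilde b_l-b_l=\widehat J^{-1}\sum_O\widehat\Theta^O\Bigl\{\zeta_l^O+\sum_{l'}(\widehat p_OI-S^O)_{ll'}\,(\widehat b^{(1)}_{l'}-b_{l'})\Bigr\}.$$
By (5), this equals $g_l+o_P(\tau)$ uniformly in $l$, where $g_l=J^{-1}\sum_O\Theta^O\zeta_l^O$. Given the masks, $g_l$ is centred Gaussian with covariance $n^{-1}J^{-1}J_lJ^{-1}$. The $\chi^2_q$ tail bound gives
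$$\max_l\|g_l\|_J^2\le(2+o_P(1))\tau^2.$$
Over the nonzero rows alone, the maximum is $O_P(\log(2k)/n)=o_P(\tau^2)$.

Thus, with probability tending to one, every zero row is estimated by zero. A nonzero row that is retained has squared error $o_P(\tau^2)$. A nonzero row that is discarded satisfies
$$\kappa_r(J)\|b_l\|^2\le\|b_l\|_J^2\le\{2(1+\eta)+o_P(1)\}\tau^2.$$
Summing over at most $k$ rows proves the first claim.

*Lower bound.* Let the unit vector $v$ attain $\kappa_r(J)$, and put $\gamma^2=2(1-\delta/2)\tau^2/\kappa_r(J)$. Take $k$ disjoint blocks of $N=\lfloor p/k\rfloor$ rows. Independently in each block, choose one row uniformly and set it equal to $\gamma v$. All other rows are zero.

Fix an integer $m$ with $(1-\delta/2)m/(m+1)>1-\delta$. Given an estimator and a block, let $\widehat T$ index the $m$ estimated rows of largest norm in that block. Condition on the masks and on the choices in the other blocks. Let $P_l$ be the law of the data when row $l$ is chosen, and $P_0$ the law when the block is zero.

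Under $P_l$, the variable $\log(dP_l/dP_0)$ is $N(s_l/2,s_l)$, with $s_l=n\gamma^2v^\top J_lv$. On a set of masks of probability tending to one, $\max_ls_l\le2(1-\delta/4)\log N$. For these masks, a change of measure and Chebyshev's inequality give
$$\frac1N\sum_lP_l(l\in\widehat T)\le\max_lP_l\Bigl(\frac{dP_l}{dP_0}>N^{1-\delta/8}\Bigr)+mN^{-\delta/8}\to0,$$
uniformly over estimators and blocks. By Markov's inequality, the chosen row lies outside $\widehat T$ in a fraction $1-o_P(1)$ of the blocks.

In such a block, let $t$ be the norm of the estimate of the chosen row. The squared error there is at least $(\gamma-t)^2+mt^2\ge\gamma^2m/(m+1)$. Since $k\gamma^2=(1-\delta/2)R_n$, the second claim follows. ∎

### A.2 Proof of Lemma 1

Let $f_i$ collect the monomials of $f$ that involve a response in $S_i$. Since $H$ respects $G$, no monomial belongs to two of the $f_i$. Moreover, $f_i$ depends only on $\varepsilon_{S_i}$ and $\varepsilon_{V\setminus S}$, while $f-\sum_if_i$ depends only on $\varepsilon_{V\setminus S}$.

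Given $\varepsilon_{V\setminus S}$, the vectors $\varepsilon_{S_i}$ are independent, because their conditional precision matrix is block diagonal. Therefore
$$D_{S_i}f=f_i-\mathbb E[f_i\mid\varepsilon_{V\setminus S}].$$
These variables are conditionally independent and centred, and their sum is $D_Sf$. ∎

### A.3 Proof of Theorem 1

*Part (a).* The complete-data score of one observation, in any direction of $(B,\Theta)$, is a local score $f$. The observed-data score is $\mathbb E[f\mid\varepsilon_O]$. We may assume $\|f\|=1$.

Take $u=f$ and $z_C=D_Cf/\|D_Cf\|$. If $D_Cf=0$, take instead a new unit vector orthogonal to all the others. By Lemma 1, these vectors are feasible in (2). Since $D_C$ is an orthogonal projection, $\langle u,z_C\rangle^2=\|D_Cf\|^2$. Applying Lemma 1 to the components of $M$ gives
$$\mathbb E_M\|D_Mf\|^2=\sum_C\pi_C\|D_Cf\|^2\le\vartheta.$$
Every response outside the loci of $M$ is observed, so
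$$\mathbb E_O\bigl\|\mathbb E[f\mid\varepsilon_O]\bigr\|^2\ge1-\mathbb E_M\|D_Mf\|^2\ge1-\vartheta.\tag{6}$$
Summing over observations proves the information inequality. For $f=v^\top\Theta\varepsilon$ we have $\mathbb E[f\mid\varepsilon_O]=v^\top\Theta^O\varepsilon$, which has variance $v^\top\Theta^Ov$. Hence $J\succeq(1-\vartheta)\Theta$.

*Part (b).* Part (a) bounds the supremum by $1/(1-\vartheta)$. For the reverse inequality, let $u$ and $(z_C)$ attain (2). Enumerate the connected sets as $C_1,\dots,C_N$, with vectors $z_1,\dots,z_N$. Add an index $0$ with $C_0=V$ and $z_0=u$.

For each $i$ we build a tree $T_i$ of responses, with different trees disjoint. Place a long path of new responses in each locus of $C_i$. For each edge of a spanning tree of $C_i$, join a node of one corresponding path to a node of the other.

For each touching pair $C_i,C_{i'}$ with $i\ne i'$, choose nodes $j(i,i')\in T_i$ and $j(i',i)\in T_{i'}$ in equal or adjacent loci. The paths can be taken so long that no node is used twice for these joins and choices. Put $r=|T_0|$, and lengthen the other trees until $|T_i|>r$ for every $i\ge1$. Fix any node $j(i)\in T_i$. Finally, let a response be missing exactly when its locus lies in $M\sim\nu$.

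For $\epsilon,t>0$, define $\Theta_t=t\mathcal L+A$, where $\mathcal L$ and $A$ are the symmetric matrices with
$$w^\top\mathcal Lw=\sum_i\ \sum_{\{j,j'\}\text{ an edge of }T_i}(w_j-w_{j'})^2,$$
$$w^\top Aw=(1+\epsilon)\sum_iw_{j(i)}^2+\sum_{\substack{i\ne i'\\ C_i,\,C_{i'}\text{ touch}}}\langle z_i,z_{i'}\rangle\,w_{j(i,i')}w_{j(i',i)}.$$
The last sum is over ordered pairs. The matrix $\Theta_t$ respects $G$ and has at most three nonzero off-diagonal entries per row.

The kernel of $\mathcal L$ consists of the vectors $w=\sum_ic_i\mathbf 1_{T_i}$. Vectors $z_i$ belonging to non-touching sets are orthogonal, so on this kernel
$$w^\top\Theta_tw=w^\top Aw=\Bigl\|\sum_ic_iz_i\Bigr\|^2+\epsilon\sum_ic_i^2.\tag{7}$$
It follows that $\Theta_t\succ0$ for all large $t$. Otherwise, unit vectors with $w_t^\top\Theta_tw_t\le0$ would have a limit point $w\in\ker\mathcal L$ with $w^\top Aw\le0$, contrary to (7).

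Let $v=\mathbf 1_{T_0}$. Given $M$, the vector
$$w=v-\sum_{i\ge1:\ C_i\text{ a component of }M}\langle u,z_i\rangle\mathbf 1_{T_i}$$
agrees with $v$ on the observed responses. The $z_i$ in this sum are orthonormal. By (1), (7) and Bessel's inequality,
$$v^\top\Theta_t^Ov\le1-\sum_{i\ge1:\ C_i\text{ a component of }M}\langle u,z_i\rangle^2+2\epsilon .$$
Taking expectations gives
$$v^\top J_tv\le1-\vartheta+2\epsilon,\qquad\text{while}\qquad v^\top\Theta_tv=1+\epsilon.\tag{8}$$
In particular, $\kappa_r(J_t)\le(1-\vartheta+2\epsilon)/r$.

Now let $w_t$ attain $\kappa_r(\Theta_t)$, which is at most $(1+\epsilon)/r$. Then $w_t^\top\mathcal Lw_t\to0$ as $t\to\infty$. Every limit point of $w_t$ is thus a unit vector in $\ker\mathcal L$ with at most $r$ nonzero entries. Since the other trees are larger than $T_0$, it equals $\pm v/\sqrt r$. As $\kappa_r(\Theta_t)\ge w_t^\top Aw_t$, we obtain $\kappa_r(\Theta_t)\to(1+\epsilon)/r$. Therefore
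$$\liminf_{t\to\infty}\frac{\kappa_r(\Theta_t)}{\kappa_r(J_t)}\ge\frac{1+\epsilon}{1-\vartheta+2\epsilon}.$$
Letting $\epsilon\to0$ proves (b).

*Part (c).* Fix $\Theta=\Theta_t$ and $v$ satisfying (8). Add one response, with error $\xi_a$, to each locus $a$, and let it drop out with that locus. Take $\xi$ independent of $\varepsilon$, with precision matrix $t'\mathcal L_G+I/|V|$, where $\mathcal L_G$ is the Laplacian of $G$. Since $G$ is connected, the covariance of $\xi$ tends to $\mathbf 1\mathbf 1^\top$ as $t'\to\infty$.

Write $a(j)$ for the locus of response $j$. The function
$$f=\sum_j(\Theta v)_j\,\varepsilon_j\,\xi_{a(j)}$$
is the score of a perturbation of the enlarged precision matrix that respects $G$. For any fixed locus $a$, we have $\|f-\xi_av^\top\Theta\varepsilon\|\to0$. The complete-data information in this direction therefore tends to $v^\top\Theta v$. The observed-data information is at most the information when all of $\xi$ is also revealed, which tends to $v^\top Jv$. Apply (8) and let $\epsilon\to0$. ∎

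### A.4 Proof of Corollary 1

The singletons of a clique $K$ touch pairwise, so (3) gives $1-\vartheta\le\nu(M\cap K=\emptyset)$.

For the reverse inequality we use a theorem of Agler et al. (1988): a positive semidefinite matrix supported on a chordal graph is a sum of positive semidefinite matrices supported on its cliques. Replacing each locus by a clique of responses preserves chordality. Hence $\Theta=\sum_K\Theta_K$, where $\Theta_K\succeq0$ is supported on the loci of the clique $K$. By (1),
$$v^\top\Theta^Ov\ge\sum_{K:\,K\cap M=\emptyset}v^\top\Theta_Kv.$$
Thus $J\succeq\min_K\nu(M\cap K=\emptyset)\,\Theta$ in every model of type $(G,\nu)$. Theorem 1(b) now gives (a).

Trees are chordal and their cliques have at most two vertices, so their worst-case cost is finite. If $G$ has a cycle, split the cycle into three disjoint arcs, which touch pairwise. Let $V\setminus M$ be a uniformly chosen pair of loci. Assumption 1 holds, but $M$ always contains one of the arcs. By (3), $\vartheta=1$. ∎

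### A.5 Proof of Lemma 2

Assume $\rho>0$. Put $\mu=1-\rho$ and $\Lambda=1-\mu^{d+1}$. Every singleton has weight $\pi_1=\rho\mu^d$.

We will assign to each time $t\in[0,\Lambda]$ a random family of pairwise non-touching connected sets, so that each $C$ is present for expected total time $\pi_C$. The sum of $\alpha_C$ over the family present at any time is at most one. Integrating over time then proves the lemma.

*Step 1: sets with at least two vertices.* A connected set of size $m\ge2$ has $b\le dm-2(m-1)\le(d-1)m$ outside neighbours. Let $\pi'_C$ be its component probability when vertices are selected at rate $1/d$. Then
$$\pi'_C=d^{-m}(1-1/d)^b\ge(ed)^{-m}.$$
Since $\pi_C\le\rho^m$ and $d\rho\le1/8$,
$$\frac{\pi_C}{\pi'_C}\le(ed\rho)^2\le\frac{15}{16}\,d\rho\le1-e^{-d\rho}\le\Lambda .$$

Divide $[0,\Lambda]$ into intervals, one for each subset of $V$, with lengths proportional to the probabilities of the subsets at rate $1/d$. On each interval, use the nonsingleton components of its subset. Each $C$ then appears for time $\Lambda\pi'_C\ge\pi_C$. Remove it once its total time reaches $\pi_C$. Call the resulting deterministic families $\mathcal F_t$.

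*Step 2: time left for singletons.* Fix a vertex $a$. Let $N(a)$ be its set of neighbours, let $N[a]=N(a)\cup\{a\}$, and let $\omega$ be the size of a largest clique containing $a$. Every nonadjacent pair in $N[a]$ has a vertex outside that clique. The number $\bar e$ of such pairs is therefore at most $(d-1)(d+1-\omega)$.

If $h\ge1$ components of $M$ meet $N[a]$, then $M$ contains at least $\binom h2\ge h-1$ of these pairs. Consequently,
$$\sum_{C:\,C\cap N[a]\ne\emptyset}\pi_C\le\Pr(M\cap N[a]\ne\emptyset)+\rho^2\bar e=\Lambda+\rho^2\bar e .$$
Singletons contribute $(d+1)\pi_1$ to the left side. Let $E_a$ be the set of times at which no member of $\mathcal F_t$ touches $\{a\}$. Its length satisfies
$$|E_a|\ge(d+1)\pi_1-\rho^2\bar e\ge\tfrac12(d+1+\omega)\pi_1.\tag{9}$$
The last inequality uses $2(d-1)\rho\le1/4\le\mu^d$.

*Step 3: a maximum independent set.* This step is the inequality of Molloy and Reed (2002), in its local form (see King, 2009). Let $U$ be a uniformly chosen independent set of maximum size in an induced subgraph containing $a$. We claim that
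$$\mathbb E|U\cap N(a)|+(\omega+1)\Pr(a\in U)\ge2.\tag{10}$$

Condition on $U\setminus N[a]$. Let $Z$ consist of the vertices of $N[a]$ in the subgraph that have no neighbour in $U\setminus N[a]$. Then $a\in Z$, and $U\cap N[a]$ is uniform among the maximum independent sets of $Z$. If $Z$ is not a clique, these sets contain at least two neighbours of $a$. If $Z$ is a clique of size $h\le\omega$, the conditional value of the left side of (10) is $(h-1+\omega+1)/h\ge2$. This proves the claim.

*Step 4: placing the singletons.* Run through time in increasing order, keeping for each vertex a counter that starts at zero. At time $t$, call $a$ eligible if $t\in E_a$ and its counter is below $\pi_1$. Let $U_t$ be a uniform maximum independent set of the eligible vertices, and add its singletons to $\mathcal F_t$. The counter of $a$ increases at rate $\Pr(a\in U_t)$.

The eligible set is deterministic and changes only finitely often, and no counter exceeds $\pi_1$. Suppose the counter of $a$ ends below $\pi_1$. Then $a$ is eligible throughout $E_a$, and integrating (10) over $E_a$ gives
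$$2|E_a|<d\pi_1+(\omega+1)\pi_1.$$
This contradicts (9). Every singleton is therefore present for expected time $\pi_1$, as required. ∎

### A.6 Proof of Theorem 2

Discarding observations cannot increase information or divergence. We may therefore suppose that loci drop out whole, each with probability exactly $\rho$.

We may also suppose that $G$ is $d$-regular. Indeed, repeatedly doubling the graph and joining the two copies of each vertex of degree below $d$ embeds $G$ in a $d$-regular graph. Give each new locus one independent standard normal response, under every law being considered.

By Bessel's inequality, Lemma 2 applies to $\alpha_C=\langle u,z_C\rangle^2$. Hence $\vartheta\le1-(1-\rho)^{d+1}$, and Theorem 1(a) gives the first claim.

For the second claim, let $P\ne Q$ and put
$$\alpha(S)=1-\frac{\mathrm{KL}(P_{V\setminus S}\|Q_{V\setminus S})}{\mathrm{KL}(P\|Q)}\in[0,1].$$
By the chain rule, $\alpha(S)$ is proportional to the expected divergence between the two conditional laws of the responses in $S$ given the rest. If $S$ is a union of non-touching sets, both conditional laws factor over these sets. Each factor is the conditional law of that set given all other responses. Thus $\alpha$ is additive over non-touching sets, and Lemma 2 gives
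$$\mathbb E\,\alpha(M)=\sum_C\pi_C\,\alpha(C)\le1-(1-\rho)^{d+1}.$$

Finally, (4) shows that the bound on the cost is sharp with one response per locus. ∎

### A.7 Proof of Proposition 2

We use two standard facts about the triangular lattice.

- For site percolation of density below $1/2$, there is $\psi>0$ such that a given site is connected to maximum-norm distance $\ell$ with probability at most $e^{-\psi\ell}$ (Kesten, 1982).
- In any two-colouring of $[L]^2$, either the first colour has a left–right crossing or the second has a top–bottom crossing. Every left–right crossing shares a site with every top–bottom crossing (the Hex theorem and planarity; Gale, 1979).

Put $\mu=1-\rho$. Call a cell open if it contains an incomplete locus, and closed otherwise. Cells are closed independently with probability $\mu^h$.

*The case $\mu^h<1/2$.* Outside an event of probability at most $2Le^{-\psi(L-1)}$, there is no closed crossing in either direction. There are then open crossings in both directions, so $M$ contains a connected set of loci whose cells include both crossings. Any two such sets have a cell in common and therefore touch. By (3), $1-\vartheta\le2Le^{-\psi(L-1)}$. Theorem 1(b) gives the claim.

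*The case $\mu^h>1/2$.* Fix a model and a local score with $\|f\|=1$. The function $\alpha(S)=\|D_Sf\|^2$ is increasing in $S$ and at most one. By Lemma 1 it is additive over non-touching sets. Put $F=\mathbb E\,\alpha(M)=\sum_C\pi_C\alpha(C)$.

A component whose cells have diameter in $[\ell,2\ell)$ lies in one of the boxes $2\ell i+[0,4\ell)^2$, with $i\in\mathbb Z^2$. Distinct boxes whose indices are congruent modulo $3$ do not touch. The sum of $\alpha$ over all the boxes is therefore at most $9$.

A given box contains such a component with probability at most $16\ell^2e^{-\psi\ell}$. The sum of $\alpha$ over the components inside a box is at most $\alpha$ of the box. Components at this scale thus contribute at most $144\ell^2e^{-\psi\ell}$ to $F$. Summing over powers of two, we find $\ell_0$, independent of $L$, such that components of diameter at least $\ell_0$ contribute at most $1/2$.

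Let $M'$ be an independent copy of $M$. Let $S$ be the union of $M$ with those components of $M'$ that do not touch $M$. A fixed set of diameter below $\ell_0$ avoids touching $M$ with probability at least $\beta=\mu^{h(\ell_0+2)^2}$. By additivity,
$$1\ge\mathbb E\,\alpha(S)\ge F+\beta(F-1/2).$$
Hence $1-F\ge\beta/4$. The first inequality in (6) now bounds the cost of every model by $4/\beta$, uniformly in $L$. ∎
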